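\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\newcommand{\rank}{\mathbf{rank}}
\newcommand{\nul}{\mathbf{null}}
\newcommand{\spn}{\mathbf{span}}
\newcommand{\col}{\mathbf{col}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\hspace*{\fill}$\Diamond$}

\begin{document}

\title{\Large\bf Undecidability of Connection Independent Causality/Impulse Freeness and Stability for an NDS Built from Arbitrarily Many Copies of One Subsystem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper investigates whether a property of a networked dynamic system (NDS) can be guaranteed independently of its subsystem connections. The NDS consists of arbitrarily many copies of one linear time invariant subsystem with rational system matrices, and its scalar internal outputs are wired one to one, with unit gain, to its scalar internal inputs. It is proved that no algorithm can decide from the subsystem whether all such NDSs are causal/impulse free. The same holds for well-posedness, asymptotic stability, controllability and observability, already at a fixed, although large, subsystem dimension. Except for the last two properties, the conclusion is also proved when the connection matrix ranges over all real matrices with absolute row and column sums at most one. Hence no finite family of rank conditions or matrix inequalities on the subsystem is necessary and sufficient. These results concern exact properties, rather than properties with a prescribed margin. In contrast, for given descriptor form subsystems with equally many internal inputs and outputs in total, the existence of one causal/impulse free wiring is characterized by rank computations on the individual subsystems, and the least number of wire exchanges leading to such a wiring is determined.
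\end{abstract}

\section{Introduction}

A networked dynamic system (NDS) is often assembled from subsystems that were designed before the network was known. Their connections create algebraic constraints, for which a descriptor model is the natural description \cite{Dai}. These constraints may make a discrete time NDS non-causal, or give a continuous time NDS impulse modes, even if every subsystem behaves well in isolation.

Two questions on this phenomenon are studied by Zhou \cite{Zhou20}. The first is constructibility: is there a connection that gives a causal/impulse free NDS? The second is connection independence: does every connection give one? In \cite{Zhou20}, rank conditions are derived for constructibility when all entries of the subsystem connection matrix (SCM) are freely adjustable, together with sufficient conditions for connection independence. They can be verified on each subsystem separately, which is also a main aim of related work on controllability and observability \cite{Zhou15}.

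In many applications a link is just a wire, and the number of subsystems is not known in advance. Passivity and small gain arguments then give guarantees for all sizes and topologies \cite{MH}, and less conservative certificates are still being actively developed, notably for power networks \cite{HL,Gor}. Passivity and small gain are known to be necessary when the environment may be any passive or any norm bounded system \cite{KS}. It is therefore natural to seek an exact test when the environment consists only of further copies of the subsystem.

This paper shows that there is no such test. For one linear subsystem with rational data and a fixed large number of scalar ports, it is undecidable whether every wiring of every number of copies is well-posed, causal/impulse free, asymptotically stable, controllable or observable. For the first three properties, the wirings may be replaced by the convex set of SCMs with absolute row and column sums at most one. Asymptotic stability of all circuits built from one passive multi-terminal device is undecidable too. All these statements are about exact properties, without a margin. Constructibility behaves quite differently. When given subsystems have equally many internal inputs and outputs in total, restricting the SCM to wirings adds only two obstructions, and both can be checked subsystem by subsystem.

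The closest earlier undecidability results in systems theory concern products of matrices \cite{BT,BC}. A product corresponds to a chain in which a whole vector passes from one subsystem to the next, and this vector stores the state of a computation. With scalar wires, its entries may be sent to different copies, so this mechanism is not available. Verification of networks of arbitrary size is also undecidable for finite state processes \cite{AK}, but these can perform logical operations. In algebra, Narendran \cite{Nar} reduced Hilbert's tenth problem to inhomogeneous linear equations whose unknowns are polynomials with nonnegative integer coefficients, while Dong \cite{Dong} proved that a single homogeneous equation of this kind is decidable. The present problem also leads to one homogeneous equation with nonnegative unknowns, but it has infinitely many terms, and Hilbert's tenth problem is encoded here in the signal values. The construction uses the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat} and a three square device that goes back to the work of J.~Robinson \cite{Rob}.

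Section II gives the model and some preliminaries. Section III treats constructibility, and Section IV treats connection independence. Section V concludes the paper. Proofs of the theorems and corollaries are collected in an appendix.

As to notation, $\mathbb N$ includes $0$, and $\mathbb Z[1/2]$ is the set of rational numbers whose denominator is a power of two. The symbols $\nul(\cdot)$, $\spn(\cdot)$ and $\rho(\cdot)$ denote null space, column space and spectral radius, and $\|\cdot\|$ is the Euclidean or the spectral norm. Blocks are stacked by $\col\{\cdot\}$ and placed diagonally by $\diag\{\cdot\}$. A vector of ones is written $\one$, and FCR abbreviates full column rank.

\section{System Description and Some Preliminaries}

The model of \cite{Zhou20} is adopted. An NDS has $N$ subsystems, the $i$-th of which is
\begin{equation}
\begin{bmatrix} E(i)\,\delta x(t,i)\\ z(t,i)\\ y(t,i)\end{bmatrix}
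=
\begin{bmatrix}
A_{\rm xx}(i)&A_{\rm xv}(i)&B_{\rm x}(i)\\
A_{\rm zx}(i)&A_{\rm zv}(i)&B_{\rm z}(i)\\
C_{\rm x}(i)&C_{\rm v}(i)&D_{\rm u}(i)
\end{bmatrix}
\begin{bmatrix} x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix}.
\label{eq:sub}
\end{equation}
Here $\delta$ is differentiation or the forward shift, $u$ and $y$ are external signals, and $v$ and $z$ are internal signals. The matrix $E(i)$ may be rectangular. Dropping the index $i$ denotes the stacked vector or the block diagonal matrix. The subsystems are connected by
\begin{equation}
v(t)=\Phi z(t).
\label{eq:scm}
\end{equation}
It is assumed throughout that $v(t)$ and $z(t)$ have the same dimension $n\geq1$. Three sets of $n\times n$ SCMs are considered.
\begin{itemize}
\item $\mathcal P_n$ consists of the permutation matrices, which are called \emph{wirings}.
\item $\mathcal M_n$ consists of the symmetric permutation matrices with zero diagonal. They describe bidirectional links.
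\item $\mathcal D_n$ consists of the real matrices in which the absolute values in each row and each column sum to at most one. It allows open ports, attenuation, sign changes and doubly stochastic averaging.
\end{itemize}
Clearly $\mathcal M_n\subset\mathcal P_n\subset\mathcal D_n$.

With $\col\{x,v\}$ as its descriptor variable, the NDS has the matrix pair
\begin{equation}
\mathcal E=\begin{bmatrix}E&0\\0&0\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}A_{\rm xx}&A_{\rm xv}\\ \Phi A_{\rm zx}&\Phi A_{\rm zv}-I\end{bmatrix}.
\label{eq:pencil}
\end{equation}

\begin{definition}
The NDS is called
\begin{itemize}
\item well-posed, if $I-\Phi A_{\rm zv}$ is invertible;
\item regular, if $\mathcal E$ is square and $\det(\lambda\mathcal E-\mathcal A)$ is not the zero polynomial;
\item causal/impulse free, if no nonzero vector $w$ satisfies both $\mathcal Ew=0$ and $\mathcal Aw\in\spn(\mathcal E)$.
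\end{itemize}
\end{definition}

For a well-posed NDS, the last requirement is Condition I of \cite{Zhou20}. For square $\mathcal E$, it means that the pencil is regular with index at most one. This is the standard condition for the absence of impulses in continuous time, and for causality under arbitrary forcing in discrete time \cite{Dai}.

Let the $r(i)$ columns of $\col\{N_{\rm x}(i),X(i)\}$ be a basis of the space
\[
\left\{\col\{x,v\}\;\middle|\;E(i)x=0,\ \ A_{\rm xx}(i)x+A_{\rm xv}(i)v\in\spn(E(i))\right\},
\]
and put $Y(i)=A_{\rm zx}(i)N_{\rm x}(i)+A_{\rm zv}(i)X(i)$. The block diagonal matrices $X$ and $Y$ have $n$ rows and $r=\sum_i r(i)$ columns. Substitution into (\ref{eq:pencil}) gives the following form of \cite[Theorem 1]{Zhou20}.

\begin{lemma}\label{lem:rank}
The NDS is causal/impulse free if and only if $X-\Phi Y$ is of FCR.
\end{lemma}

The next fact is classical.

\begin{lemma}\label{lem:hull}
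Every $\Phi\in\mathcal D_n$ is a convex combination of signed permutation matrices.
\end{lemma}

Indeed, by theorems of von Neumann and Birkhoff \cite[Chapter 2]{MOA}, the matrix $[\,|\Phi_{ab}|\,]$ is entrywise dominated by a convex combination of permutation matrices. So $\Phi$ is a convex combination of permutation matrices whose ones have been replaced by numbers in $[-1,1]$. Each of these is a convex combination of signed permutation matrices.

A set $\mathcal K\subset\mathbb N$ is recursively enumerable if an algorithm can list its elements. For some such sets, membership is undecidable. The Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat} states that for every recursively enumerable $\mathcal K$ there is an integer polynomial $f$, such that a number $\theta\in\mathbb N$ belongs to $\mathcal K$ exactly when $f(\theta,\tau)=0$ for some vector $\tau$ of natural numbers. The following variant is needed.

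\begin{lemma}\label{lem:dio}
Let $\mathcal K\subset\mathbb N$ be recursively enumerable. There are finitely many integer polynomials $f_j(\theta,\tau_1,\ldots,\tau_m)$ of total degree at most two with the following properties. For $\theta\in\mathcal K$, they have a common zero in $\mathbb N^m$. For $\theta\in\mathbb N\setminus\mathcal K$, they have no common zero in $\mathbb Z[1/2]^m$.
\end{lemma}

\noindent\textbf{Proof:} Start from $f=0$. For each of its unknowns $\tau$, use new unknowns to require that $\tau$ is a sum of four squares and that $7\tau^2+2$ is a sum of three squares. Recall that every natural number is a sum of four integer squares, and is a sum of three exactly when it is not of the form $4^a(8b+7)$.

If $\tau\in\mathbb N$, then $7\tau^2+2$ is congruent to $1$, $2$ or $6$ modulo $8$, so the new equations are solvable in $\mathbb N$. Conversely, let $\tau=e/d$ with $e$ odd and $d$ even. Then $d^2(7\tau^2+2)\equiv7\pmod 8$. Its product with any nonzero integer square has the excluded form, so $7\tau^2+2$ is not a sum of three rational squares. Over $\mathbb Z[1/2]$, the new equations therefore force $\tau\in\mathbb N$.

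Finally, the degree is reduced to two by introducing unknowns for products. \done

\section{Causality/Impulse Constructibility by Wiring}

Every wiring maps $\one$ to $\one$ and preserves the sum of the signals. This suggests the following concepts.

\begin{definition}
The $i$-th subsystem is called \emph{uniform} if $X(i)\zeta=\one$ and $Y(i)\zeta=\one$ for some vector $\zeta$. It is called \emph{conservative} if $\one^TX(i)=\one^TY(i)$.
\end{definition}

Put $\epsilon_{\rm u}=1$ if all subsystems are uniform, and $\epsilon_{\rm u}=0$ otherwise. Define $\epsilon_{\rm c}$ in the same way for conservative subsystems, and put $r_0=\sum_i\rank(\col\{X(i),Y(i)\})$. A \emph{wire exchange} interchanges two rows of $\Phi$.

\begin{theorem}\label{thm:exist}
For given subsystems with $n$ internal inputs and $n$ internal outputs in total,
\begin{equation}
\max_{\Phi\in\mathcal P_n}\rank(X-\Phi Y)=r_*,\qquad r_*=\min\{r_0-\epsilon_{\rm u},\;n-\epsilon_{\rm c}\}.
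\end{equation}
From any wiring $\Phi_0$, the least number of wire exchanges needed to attain this maximum is $r_*-\rank(X-\Phi_0Y)$. In particular, some wiring gives a causal/impulse free NDS if and only if
\begin{itemize}
\item $\col\{X(i),Y(i)\}$ is of FCR for every $i$;
\item at least one subsystem is not uniform;
\item either $r<n$, or $r=n$ and at least one subsystem is not conservative.
\end{itemize}
\end{theorem}

The proof in the appendix identifies each exchange from one left and one right null vector. It rests on the familiar fact that an exchange is a rank one modification.

The first condition is the subsystem condition of \cite[Theorem 3]{Zhou20}. It is necessary for any SCM, as is $r\leq n$. Giving up all adjustable gains thus creates only the obstructions of uniformity and conservation. For example, copies of a static subsystem $z=Av$ with square $A$ have a well-posed wiring exactly when $A\one\neq\one$ and $\one^TA\neq\one^T$.

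\section{Connection Independence}

Attention is now turned to NDSs made of $N$ copies of one subsystem with $k$ internal inputs and $k$ internal outputs, where $N$ is arbitrary. For a $k\times k$ matrix $A$, write $A_N=I_N\otimes A$. The following is the main result of this paper.

\begin{theorem}\label{thm:main}
Let $\mathcal K\subset\mathbb N$ be recursively enumerable. There are an integer $k$ and a $k\times k$ matrix $A(\theta)$, whose entries are rational functions of $\theta$ with rational coefficients and no real poles, such that $\|A(\theta)\|\leq1$ for every real $\theta$ and the following statements hold.
\begin{itemize}
\item If $\theta\in\mathcal K$, then $1$ is an eigenvalue of $\Phi A_N(\theta)$ for some $N$ and some $\Phi\in\mathcal M_{kN}$ that links no copy with itself.
\item If $\theta\in\mathbb N\setminus\mathcal K$, then $\rho(\Phi A_N(\theta))<1$ for every $N$ and every $\Phi\in\mathcal D_{kN}$.
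\end{itemize}
\end{theorem}

The proof is given in the appendix, and its idea is as follows. A wiring has the eigenvalue $1$ when the copies carry signals, not all zero, in which every value is produced as often as it is consumed. For any function $\varphi$, the sum of $\varphi$ over all inputs then equals its sum over all outputs. The subsystem is designed so that five such conservation laws act in turn.
\begin{enumerate}
\item The sum of squares confines the signals of each copy to a prescribed subspace.
\item The sum of fourth powers imposes homogeneous polynomial equations on them.
\item The number of nonzero signals excludes solutions at infinity.
\item A function of the prime factorization of the signals excludes odd primes from denominators.
\item The sum of sixth powers prevents the auxiliary parts of the subsystem from sustaining signals on their own.
\end{enumerate}

Theorem \ref{thm:main} applies to several properties of an NDS.

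\begin{corollary}\label{cor:props}
There is an integer $k$ for which the following holds, both in continuous and in discrete time. Fix sets $\mathcal C_n$ with $\mathcal M_n\subset\mathcal C_n\subset\mathcal D_n$. Consider subsystems with rational system matrices, $k$ internal inputs, $k$ internal outputs and at most $2k$ states. For each property below, no algorithm decides whether the NDS of $N$ copies has it for all $N$ and all $\Phi\in\mathcal C_{kN}$.
\begin{itemize}
\item[(a)] Well-posedness, even for static subsystems.
\item[(b)] Causality/impulse freeness, even if the subsystem is square, causal/impulse free and stable, and all these NDSs are well-posed and regular.
\item[(c)] Asymptotic stability, even for stable and strictly proper state space subsystems with $H_\infty$ norm at most one.
\item[(d)] Each of observability, detectability, controllability and stabilizability, for state space subsystems, provided that $\mathcal C_n\subset\mathcal P_n$.
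\end{itemize}
\end{corollary}

The case $\mathcal C_n=\mathcal D_n$ may be compared with the small gain theorem. If only the absolute row sums of $\Phi$ are bounded by one, then $\rho(\Phi A_N)<1$ for all $N$ and $\Phi$ exactly when the induced $\infty$-norm of $A$ is less than one. If only the column sums are bounded, the induced $1$-norm gives the answer. Imposing both bounds makes the question undecidable.

Recall that a set is semialgebraic if it is described by finitely many polynomial equations and inequalities.

\begin{corollary}\label{cor:test}
For each property in Corollary \ref{cor:props}, under the assumptions made there on $\mathcal C_n$, there are fixed dimensions in which the real subsystems that guarantee this property for all $N$ and all $\Phi\in\mathcal C_{kN}$ do not form a semialgebraic set. Moreover, for $\mathcal C_n=\mathcal P_n$, no computable function of a rational subsystem bounds the number of copies in its smallest failing NDS, when one exists.
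\end{corollary}

By the Tarski--Seidenberg theorem, the first statement excludes every finite combination of rank conditions and polynomial matrix inequalities in the system matrices, even with auxiliary variables. The second shows that testing all networks up to a computable size is not sufficient either.

Theorem \ref{thm:main} also shows how irregular the set of network modes can be. Since $A(\theta)$ is bounded on the real axis, it is a proper transfer matrix. Take a minimal realization of it as the subsystem. By a Schur complement, a natural number is a zero of $\det(\lambda\mathcal E-\mathcal A)$ for some wiring exactly when it belongs to $\mathcal K$. The set $\mathcal K$ may be, for example, the set of primes.

Physical devices are usually joined at nodes, where any number of terminals can meet. Let a device have terminal potentials $e$ and terminal currents $\dot e+Ge$. It is passive when $G+G^T$ is positive semidefinite. A circuit assigns each terminal of $N$ copies to a node or to the ground. It is described by a zero-one matrix $S$ with at most one $1$ in each row and at least one in each column. Its node potentials $\nu$ obey
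\begin{equation}
S^TS\,\dot\nu=-S^T(I_N\otimes G)S\,\nu.
\label{eq:circuit}
\end{equation}

\begin{corollary}\label{cor:circuit}
For some fixed number of terminals, no algorithm decides, from a rational matrix $G$ with $G+G^T$ positive semidefinite, whether all circuits (\ref{eq:circuit}) are asymptotically stable.
\end{corollary}

Two restrictions of these results should be noted. The integer $k$ is very large, and no attempt has been made to reduce it. In addition, the constructed matrices have norm exactly one, so they lie on the boundary of the small gain condition. The results do not exclude tests that are exact up to an arbitrarily small margin.

\section{Concluding Remarks}

Constructibility and connection independence have been studied for an NDS whose links are scalar wires. The existence of a causal/impulse free wiring is determined by rank computations on the individual subsystems. Whether all wirings of arbitrarily many copies are causal/impulse free, asymptotically stable, controllable or observable is undecidable, even for a single subsystem of fixed dimension. Every sound test for these exact properties that always terminates is therefore conservative for some subsystems.

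It remains to find the smallest number of ports for which undecidability occurs, and to identify useful subsystem classes that admit an exact test. It is also not settled here whether the existence of one stable wiring of arbitrarily many copies is decidable.

\renewcommand{\theequation}{a.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proofs of the Technical Results}

\pf{Theorem \ref{thm:exist}}
Let $\Phi\in\mathcal P_n$ and $M=X-\Phi Y$. The space $\nul(M)$ contains $\nul(\col\{X,Y\})$, which has dimension $r-r_0$. If $\epsilon_{\rm u}=1$, it also contains a vector $\zeta$ with $X\zeta=Y\zeta=\one$. If $\epsilon_{\rm c}=1$, then $\one^TM=0$. Hence $\rank(M)\leq r_*$.

Suppose that $\rank(M)<r_*$. For $\zeta\in\nul(M)$, the equations $X\zeta=0$ and $Y\zeta=0$ are equivalent. So the image of $\nul(M)$ under $X$ has dimension $r_0-\rank(M)>\epsilon_{\rm u}$. This image contains $\one$ only if $\epsilon_{\rm u}=1$. It therefore contains a vector $p=X\zeta=\Phi Y\zeta$ whose entries are not all equal. Similarly, $\nul(M^T)$ has dimension greater than $\epsilon_{\rm c}$ and contains $\one$ only if $\epsilon_{\rm c}=1$. It thus contains a vector $\eta$ whose entries are not all equal.

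There are two positions at which both $p$ and $\eta$ differ. To find them, take $a,b$ with $p_a\neq p_b$. If $\eta_a=\eta_b$, take $c$ with $\eta_c\neq\eta_a$, and note that $p_c$ differs from $p_a$ or from $p_b$.

Let $d$ be the difference of the coordinate vectors of these two positions. Exchanging the corresponding wires replaces $\Phi$ by $(I-dd^T)\Phi$, and $M$ by $M+d\,(d^T\Phi Y)$. Since $\eta^Td\neq0$, the vector $d$ is outside the column space of $M$. Since $d^T\Phi Y\zeta=d^Tp\neq0$, the row $d^T\Phi Y$ is outside its row space. The rank therefore increases by one. No exchange can increase it by more, which proves the first two assertions.

By Lemma \ref{lem:rank}, a causal/impulse free wiring exists exactly when $r_*=r$. As $r_0\leq r$, this is equivalent to the three listed conditions. \done

\pf{Theorem \ref{thm:main}}
The proof has six steps. Steps 1 and 2 construct the matrix. Steps 3 and 4 treat $\theta\notin\mathcal K$, and Steps 5 and 6 treat $\theta\in\mathcal K$.

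\medskip\noindent\emph{Step 1: Patterns.}
Consider finite formal sums, with rational coefficients, of independent symbols $[x]$ indexed by the positive rational numbers. Put $[-x]=[x]$ and $[0]=0$. For an even function $\varphi$ on $\mathbb Q$ with $\varphi(0)=0$, define
\[
\Big\langle\varphi,\sum_j c_j[x_j]\Big\rangle=\sum_j c_j\varphi(x_j).
\]
Five such functions are used. For $x\neq0$ they are
\[
\varphi_2(x)=x^2,\quad \varphi_4(x)=x^4,\quad \varphi_6(x)=x^6,\quad \varphi_0(x)=1,\quad
\varphi_*(x)=\sum_{q\ \text{odd prime}}\ord_q(x)^2,
\]
where $\ord_q(x)$ is the exponent of $q$ in the factorization of $x$.

A \emph{pattern} is an expression $\sum_jc_j[\ell_j(\xi)]$ with integers $c_j$ and rational linear forms $\ell_j$ in a vector $\xi$. The polarization identity
\[
192\,x_1x_2x_3x_4=\sum_{\sigma_2,\sigma_3,\sigma_4=\pm1}\sigma_2\sigma_3\sigma_4\,(x_1+\sigma_2x_2+\sigma_3x_3+\sigma_4x_4)^4
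\]
can be applied to every monomial of an integer quartic form. Take the polynomials $f_j$ of Lemma \ref{lem:dio}, and let $F_j(s,b_0,\mathbf b)=s^2f_j(b_0/s,\mathbf b/s)$ be the associated quadratic forms, where $\mathbf b=(b_1,\ldots,b_m)$. Then there are patterns $W_1,W_2,W_3$, whose linear forms have integer coefficients, such that
\begin{align}
\langle\varphi_4,W_1(\alpha,s,\beta)\rangle&=192\,(\alpha\beta-s^2)^2,\nonumber\\
\langle\varphi_4,W_2(s,b,c)\rangle&=192\,(sc-sb-b^2)^2,\label{eq:W}\\
\langle\varphi_4,W_3(s,b_0,\mathbf b)\rangle&=192\sum\nolimits_jF_j(s,b_0,\mathbf b)^2.\nonumber
\end{align}
Define also
\begin{align*}
\Delta(x,y)&=[x+2y]-4[x+y]+6[x]-4[x-y]+[x-2y]-24[y],\\
\kappa(s,b,c)&=[s]-[b]-[s+b]+[c].
\end{align*}
The fourth difference of $x^4$ with step $y$ is $24y^4$, so $\langle\varphi_4,\Delta(x,y)\rangle=0$.

The following table has eight rows. Each row has its own variables, even where letters are repeated, and $\xi$ is the vector of all these variables.
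\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c|c}
\text{row}&\text{variables}&\pi_1&\pi_2&\pi_3\\ \hline
1&\alpha,s,\beta,\mathbf b,\mathbf c&
\begin{array}{c}W_1(\alpha,s,\beta)+W_3(s,\theta s,\mathbf b)\\ {}+\sum_{i=1}^mW_2(s,b_i,c_i)\end{array}&
\begin{array}{c}{[\alpha]}+[\beta]-2[s]\\ {}+\sum_{i=1}^m\kappa(s,b_i,c_i)\end{array}&-[\beta]\\ \hline
2&s,b,c&W_2(s,b,c)&\kappa(s,b-s,c-2b)-\kappa(s,b,c)&[s]+[b]+[c]\\
3&\alpha,s,\beta&W_1(\alpha,s,\beta)-W_1(\alpha/2,s,2\beta)&[\alpha]+[\beta]-[\alpha/2]-[2\beta]&[\alpha]+[s]+[\beta]\\
4&x,y&\Delta(x,y)&0&[x]+[y]\\
5&x,y&-\Delta(x,y)&0&[x]+[y]\\
6&x&0&0&[2x]-4[x]\\
7&x,y&0&0&64[x]+64[y]-[x+y]\\
8&x&0&0&[x]
\end{array}
\]
Let $\pi_1(\xi)$, $\pi_2(\xi)$ and $\pi_3(\xi)$ be the sums of the last three columns.

The three patterns are now combined into one. Let $T$ be the linear operator with $T[x]=[2x]$, and put
\begin{align*}
g_1(T)&=(T-1)(T-4)(64-T),\\
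g_2(T)&=(4-T)(16-T)(64-T),\\
g_3(T)&=(T-1)(T-4)(T-16),\\
\pi(\xi)&=g_1(T)\pi_1(\xi)+g_2(T)\pi_2(\xi)+g_3(T)\pi_3(\xi).
\end{align*}
Applying $T$ multiplies the pairings with $\varphi_2,\varphi_4,\varphi_6$ by $4,16,64$ respectively. It leaves those with $\varphi_0$ and $\varphi_*$ unchanged. Consequently
\begin{equation}
\begin{gathered}
\langle\varphi_2,\pi\rangle=0,\qquad
\langle\varphi_4,\pi\rangle=g_1(16)\langle\varphi_4,\pi_1\rangle,\qquad
\langle\varphi_6,\pi\rangle=g_3(64)\langle\varphi_6,\pi_3\rangle,\\
\langle\varphi_0,\pi\rangle=g_2(1)\langle\varphi_0,\pi_2\rangle,\qquad
\langle\varphi_*,\pi\rangle=g_2(1)\langle\varphi_*,\pi_2\rangle,
\end{gathered}
\label{eq:sep}
\end{equation}
and the constants $g_1(16)$, $g_2(1)$ and $g_3(64)$ are positive.

\medskip\noindent\emph{Step 2: The matrix.}
Repeat each linear form according to its integer coefficient, so that
\[
\pi(\xi)=\sum_{j=1}^{k_+}[\ell_j^+(\xi)]-\sum_{j=1}^{k_-}[\ell_j^-(\xi)].
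\]
Here every coordinate of $\xi$ is also added to both lists of forms, which does not change $\pi$. Put $k=k_++k_-$, and define matrices $V$ and $Z$ with $k$ rows by
\[
V\xi=\col\{\ell_1^+(\xi),\ldots,\ell_{k_+}^+(\xi),\,0_{k_-}\},\qquad
Z\xi=\col\{0_{k_+},\,\ell_1^-(\xi),\ldots,\ell_{k_-}^-(\xi)\}.
\]
The parameter $\theta$ occurs only inside linear forms. Hence $k$ does not depend on $\theta$, and $V$ and $Z$ are affine in $\theta$. The matrix $V$ is of FCR for every real $\theta$. The first identity of (\ref{eq:sep}) gives $V^TV=Z^TZ$ for rational $\theta$, and therefore for all $\theta$. Define
\begin{equation}
A=A(\theta)=Z(V^TV)^{-1}V^T.
\end{equation}
Its entries are rational functions without real poles, and $A^TA$ is the orthogonal projector onto $\spn(V)$. Thus
\begin{equation}
\|Av\|\leq\|v\|,\qquad \|Av\|=\|v\|\iff v\in\spn(V),\qquad AV=Z.
\label{eq:iso}
\end{equation}

\medskip\noindent\emph{Step 3: Four inequalities.}
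Let $\theta\in\mathbb N$ and let $\xi$ be rational. The following statements are proved in turn.
\begin{itemize}
\item[(i)] $\langle\varphi_4,\pi(\xi)\rangle\geq0$.
\item[(ii)] If equality holds in (i), then $\langle\varphi_0,\pi(\xi)\rangle\geq0$.
\item[(iii)] If equality holds in (i) and (ii), then $\langle\varphi_*,\pi(\xi)\rangle\geq0$.
\item[(iv)] If equality holds in (i)--(iii), $\theta\notin\mathcal K$ and $\xi\neq0$, then $\langle\varphi_6,\pi(\xi)\rangle>0$.
\end{itemize}
By (\ref{eq:sep}), each statement involves only one column of the table.

For (i), rows 3--8 contribute zero, and rows 1 and 2 contribute the squares in (\ref{eq:W}). Equality means that the variables of row 1 satisfy
\begin{equation}
\alpha\beta=s^2,\qquad sc_i=b_i(s+b_i),\qquad F_j(s,\theta s,\mathbf b)=0
\label{eq:var}
\end{equation}
for all $i$ and $j$, and that those of row 2 satisfy $sc=b(s+b)$.

Consider any rational triple with $sc=b(s+b)$. If $s=0$, then $b=0$ and $\kappa(s,b,c)=[c]$. If $s\neq0$, put $\tau=b/s$, so that
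\[
\kappa(s,b,c)=[s]-[s\tau]-[s(\tau+1)]+[s\tau(\tau+1)].
\]
In this case, with $\mathrm{den}(\tau)$ the denominator of $\tau$ in lowest terms,
\begin{equation}
\langle\varphi_0,\kappa\rangle=0,\qquad \langle\varphi_*,\kappa\rangle=2\varphi_*(\mathrm{den}(\tau)).
\label{eq:den}
\end{equation}
Indeed, $\kappa=0$ when $\tau\in\{0,-1\}$. Otherwise all four arguments are nonzero, and a prime $q$ contributes $2\,\ord_q(\tau)\,\ord_q(\tau+1)$ to the second pairing. If $\ord_q(\tau)<0$, the two orders are equal. If not, both are nonnegative and at least one is zero. This proves (\ref{eq:den}).

The substitution $(s,b,c)\mapsto(s,b-s,c-2b)$ preserves the equation $sc=b(s+b)$. It fixes a solution with $s=0$, and otherwise replaces $\tau$ by $\tau-1$, which has the same denominator. Under equality in (i), row 2 therefore contributes zero to the pairings of $\pi_2$ with $\varphi_0$ and $\varphi_*$. So does row 3, since both functions are invariant under doubling. Only row 1 matters for (ii) and (iii).

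If $s\neq0$ in row 1, then $\alpha\beta\neq0$, and the pairing of this row with $\varphi_0$ is zero. If $s=0$, then $\mathbf b=0$, and the pairing counts the nonzero numbers among $\alpha,\beta,c_1,\ldots,c_m$. This proves (ii). In the case of equality, either $s\neq0$ or all variables of row 1 vanish.

When these variables vanish, (iii) is trivial. When $s\neq0$, (\ref{eq:var}) and (\ref{eq:den}) give
\[
\langle\varphi_*,\pi_2(\xi)\rangle=2\varphi_*(\beta/s)+2\sum_{i=1}^m\varphi_*(\mathrm{den}(b_i/s))\geq0.
\]
This proves (iii). If equality holds with $s\neq0$, then $\mathbf b/s\in\mathbb Z[1/2]^m$, and $f_j(\theta,\mathbf b/s)=0$ for all $j$ by (\ref{eq:var}). Lemma \ref{lem:dio} then gives $\theta\in\mathcal K$.

Under the assumptions of (iv), all variables of row 1 must therefore vanish. In each other row, the pairing of the last entry with $\varphi_6$ is positive unless all variables of that row vanish. For row 6 it is $60x^6$, and for row 7 this follows from $(x+y)^6\leq32(x^6+y^6)$. Statement (iv) follows.

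\medskip\noindent\emph{Step 4: Stability when $\theta\in\mathbb N\setminus\mathcal K$.}
Let $\Phi\in\mathcal D_{kN}$. Lemma \ref{lem:hull} and (\ref{eq:iso}) give $\|\Phi A_N\|\leq1$. Suppose that $\Phi A_Nw=\mu w$ with $|\mu|=1$ and a complex vector $w\neq0$. By Lemma \ref{lem:hull}, $\mu w$ is a convex combination of vectors $PA_Nw$, where $P$ is a signed permutation matrix. Each of them has norm at most $\|w\|$. Strict convexity of the norm gives $PA_Nw=\mu w$ for some such $P$.

Put $M=PA_N$, which is a rational contraction, and consider
\[
\mathcal W=\bigcap_{j\geq1}\nul\left(I-(M^j)^TM^j\right).
\]
This is the space of real vectors whose norm is preserved by all powers of $M$. It contains the real and imaginary parts of $w$, and it is defined by rational equations. So it contains a rational vector $w_0\neq0$. Put $w_j=M^jw_0$.

The matrix $M$ maps $\mathcal W$ isometrically into itself, and the powers of an orthogonal map return arbitrarily close to the identity. Hence every $w_j$ is the limit of a subsequence of this trajectory.

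By (\ref{eq:iso}), $w_j=\col\{V\xi_{j1},\ldots,V\xi_{jN}\}$ with rational vectors $\xi_{ji}$ that are not all zero. Up to order and signs, the entries of $w_{j+1}$ are those of $\col\{Z\xi_{j1},\ldots,Z\xi_{jN}\}$. Let $H_\varphi(j)$ be the sum of $\varphi$ over the entries of $w_j$. Then
\begin{equation}
H_\varphi(j)-H_\varphi(j+1)=\sum_{i=1}^N\langle\varphi,\pi(\xi_{ji})\rangle.
\end{equation}

By (i), $H_{\varphi_4}$ is nonincreasing. Since $\varphi_4$ is continuous and the trajectory returns arbitrarily close to $w_0$, it is constant. So equality holds in (i) for every $\xi_{ji}$.

By (ii), $H_{\varphi_0}$ is now a nonincreasing sequence of natural numbers. Thus equality holds in (ii) for all large $j$. By (iii), $H_{\varphi_*}$ is from then on a nonincreasing sequence of natural numbers, and equality holds in (iii) for all large $j$ too.

By (iv), $H_{\varphi_6}$ is eventually strictly decreasing. This is impossible, because $\varphi_6$ is continuous and the trajectory returns arbitrarily close to each of its points. Hence $\rho(\Phi A_N)<1$.

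\medskip\noindent\emph{Step 5: A balanced list when $\theta\in\mathcal K$.}
An \emph{instance} of a row is a rational vector $\xi$ in which the variables of all other rows are zero. Instances with nonnegative rational weights are now chosen so that the weighted sums of $\pi_1$, $\pi_2$ and $\pi_3$ all vanish.

Let $\tau\in\mathbb N^m$ be a common zero of the polynomials $f_j(\theta,\cdot)$, and let $L$ be a positive integer to be fixed later. Take the following instances, each with weight one.
\begin{itemize}
\item Row 1 with $(\alpha,s,\beta)=(2^{-L},1,2^L)$, $b_i=\tau_i$ and $c_i=\tau_i(\tau_i+1)$.
\item For each $i$, row 2 with $(s,b,c)=(1,j,j(j+1))$ for $j=1,\ldots,\tau_i$.
\item Row 3 with $(\alpha,s,\beta)=(2^{-j},1,2^j)$ for $j=0,\ldots,L-1$.
\end{itemize}
The sum of $\pi_2$ telescopes to $[1]+[1]-2[1]+m\,\kappa(1,0,0)=0$.

In the sum of $\pi_1$, the terms $W_1$ telescope to $W_1(1,1,1)$. This sum is therefore independent of $L$ and contains only symbols of integers. By (\ref{eq:W}), its pairing with $\varphi_4$ is zero. Now $\Delta(0,1)=2[2]-32[1]$, and for an integer $x\geq1$ the sum $\Delta(x,1)$ equals $[x+2]$ plus symbols of smaller natural numbers. By induction, the sum of $\pi_1$ is a rational combination of the $\Delta(x,1)$, $x\in\mathbb N$, plus a multiple of $[1]$. Pairing with $\varphi_4$ shows that this multiple is zero. The sum can thus be cancelled by instances of rows 4 and 5, with nonnegative rational weights that do not depend on $L$.

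At this point, the sum of $\pi_3$ is
\[
-[2^L]+\sum_{j=0}^{L-1}\left([2^{-j}]+[1]+[2^j]\right)+R,
\]
where $R$ is a nonnegative combination of symbols of positive integers and does not depend on $L$. Rows 6--8, which do not affect $\pi_1$ or $\pi_2$, are used to cancel it.

For an integer $h\geq2$, adding row 7 with $(x,y)=(h-1,1)$ replaces $[h]$ by $64[h-1]+64[1]$. Repeating this replaces $R$ by $C[1]$, with $C\geq0$ independent of $L$. Adding row 6 with weight $1/4$ replaces $[x]$ by $\frac14[2x]$. Repeating this replaces $[2^j]$ by $4^{j-L}[2^L]$, for any integer $j<L$. Only the symbol $[2^L]$ then remains, and its coefficient is
\[
-1+4^{-L}\Big(C+\sum_{j=0}^{L-1}(4^{-j}+1+4^j)\Big)\leq-\frac23+\frac{C+2L}{4^L}.
\]
Fix $L$ so large that this is negative, and cancel the remaining term with row 8.

After multiplication by a common denominator, the weights are natural numbers. This gives a finite list of rational vectors $\xi_i$, not all zero, with $\sum_i\pi(\xi_i)=0$.

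\medskip\noindent\emph{Step 6: The wiring.}
Append $-\xi_i$ to this list for each $\xi_i$, and let $N$ be the length of the new list. Put $w=\col\{V\xi_i\}\neq0$ and $z=A_Nw=\col\{Z\xi_i\}$. By Step 5, each positive number occurs equally often as the absolute value of an entry of $w$ and of $z$. As the list is symmetric under negation, each nonzero number occurs equally often in $w$ and in $z$.

By the definitions of $V$ and $Z$, the supports of $w$ and $z$ are disjoint. Pair the positions in the support of $w$ one to one with positions at which $z$ has the same value. Let $\Phi_0$ interchange the two positions of each pair and fix all others. Then $\Phi_0$ is a symmetric permutation matrix and $\Phi_0A_Nw=w$. Finally,
\[
\Phi=\begin{bmatrix}0&\Phi_0\\ \Phi_0&0\end{bmatrix}\in\mathcal M_{2kN}
\]
links no copy with itself, and $\Phi A_{2N}$ fixes $\col\{w,w\}$. \done

\pf{Corollary \ref{cor:props}}
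Apply Theorem \ref{thm:main} to a set $\mathcal K$ with undecidable membership, and write $A=A(\theta)$ for $\theta\in\mathbb N$. In each case, a subsystem is computed from $\theta$ such that all its NDSs have the property exactly when $\theta\notin\mathcal K$.

(a) Take $z=Av$. The NDS is well-posed exactly when $I-\Phi A_N$ is invertible.

(b) Take the descriptor form subsystem
\[
\delta x_1=-\tfrac12x_1+v,\qquad 0=-\tfrac12x_1-x_2+v,\qquad z=Ax_2.
\]
It is causal/impulse free, and its only finite mode $-1/2$ is stable in both time domains. Every NDS is well-posed, as $A_{\rm zv}=0$. A null vector of $\mathcal A$ has $x_1=2v$ and $x_2=0$ in every copy. Hence $z=0$, $v=0$, and the vector is zero. So every NDS is regular. Here one can take $X=I$ and $Y=A_N$. By Lemma \ref{lem:rank}, the NDS is causal/impulse free exactly when $I-\Phi A_N$ is invertible.

(c) Take $z=Ax$, with $\delta x=v$ in discrete time and $\delta x=-x+v$ in continuous time. The state matrix of the NDS is $\Phi A_N$ or $\Phi A_N-I$, respectively.

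(d) Take $\delta x=2v$, $z=Ax$ and $y=(I-A^TA)x$. An unobservable eigenvector $w$ of $2\Phi A_N$ satisfies $\|A_Nw\|=\|w\|$. As $\Phi$ is a permutation matrix, the corresponding eigenvalue of $\Phi A_N$ has modulus one. Thus every NDS is observable when $\theta\notin\mathcal K$. When $\theta\in\mathcal K$, the eigenvector of Theorem \ref{thm:main} gives an unobservable mode at $2$, which is unstable in both time domains.

For controllability and stabilizability, take $\delta x=A^Tv+(I-A^TA)u$ and $z=2x$. Its NDS with SCM $\Phi$ is the dual of the preceding NDS with SCM $\Phi^T$. The matrix $\Phi^T$ is a permutation matrix, and it equals $\Phi$ when $\Phi\in\mathcal M_{kN}$. \done

\pf{Corollary \ref{cor:test}}
The system matrices used in the preceding proof are rational functions of $\theta$ without real poles. If the set in question were semialgebraic, the real parameters $\theta$ giving a member of it would form a finite union of points and intervals. Then $\mathbb N\setminus\mathcal K$ would be finite or have a finite complement in $\mathbb N$, and membership in $\mathcal K$ would be decidable.

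A computable bound on the number of copies would leave finitely many wirings with rational data. Each of them can be tested exactly, which contradicts Corollary \ref{cor:props}. \done

\pf{Corollary \ref{cor:circuit}}
Take $\mathcal K$ and $A$ as in the proof of Corollary \ref{cor:props}. Let $\Pi$ be the orthogonal projector onto the rational subspace
\[
\mathcal L=\left\{\col\{v,Av\}\;\middle|\;A^TAv=v\right\},
\]
and put $J=\diag\{I_k,-I_k\}$. Since $e^TJe=0$ on $\mathcal L$, we have $\Pi J\Pi=0$. Define
\[
G=I-\Pi+J\Pi-\Pi J.
\]
Then $G+G^T=2(I-\Pi)$ is positive semidefinite, and $Ge=Je$ for $e\in\mathcal L$.

Suppose that a circuit is not asymptotically stable. Then $(\lambda S^TS+S^T(I_N\otimes G)S)\nu=0$ for some $\nu\neq0$ and some $\lambda$ with $\mathrm{Re}\,\lambda\geq0$. Multiply by the conjugate transpose of $\nu$ and take real parts. This shows that $\mathrm{Re}\,\lambda=0$ and that each block of $S\nu$ lies in the complexification of $\mathcal L$. Hence
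\[
\left(\lambda S^TS+S^T(I_N\otimes J)S\right)\nu=0.
\]
Both $S^TS$ and $S^T(I_N\otimes J)S$ are real and diagonal, and the former is positive definite. So $\lambda$ is real. It follows that $\lambda=0$ and that $\nu$ can be taken real.

The last equation now says that each node with nonzero potential has equally many terminals from the first and the second halves of the devices. Write the blocks of $S\nu$ as $\col\{v_i,Av_i\}$. Then $\col\{v_i\}$ is nonzero and is a rearrangement of $\col\{Av_i\}$. Theorem \ref{thm:main} gives $\theta\in\mathcal K$.

Conversely, let $\theta\in\mathcal K$, and take a wiring with $w=\Phi A_Nw\neq0$. By (\ref{eq:iso}), each block $w_i$ satisfies $\col\{w_i,Aw_i\}\in\mathcal L$. Use these vectors as terminal potentials, and join each terminal of a second half with the terminal of a first half to which $\Phi$ sends it. The two terminals at each node have equal potentials and opposite currents. The circuit therefore has a nonzero equilibrium and is not asymptotically stable. \done

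\end{document}
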